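\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}[1]{\mathrm{Tr}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{S_{\rm B}}}
\newcommand{\nm}[1]{\|#1\|_{S_{\rm B}}}
\newcommand{\SB}{S_{\rm B}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\Kc}{\mathsf{K}_{\rm c}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\cMI}{\mathcal{C}_{\rm MI}}
\newcommand{\cBGM}{\mathcal{C}_{\rm BGM}}
\newcommand{\cO}{\mathcal{C}_0}

\begin{document}

\title{Bayesian Gill-Massar Bound: A Short Proof from One Operator Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bayesian Gill-Massar (B-GM) bound of Zhao, Yamagata, and Suzuki, and of its attainability for all qubit models. The original argument assigns an information matrix to each measurement, determines which matrices occur for a qubit, and solves a semidefinite program. We use none of these steps. One application of the Cauchy-Schwarz inequality shows that a fixed operator lies below the loss operator of every estimate, and the trace of that operator is the B-GM bound. Attainability follows by substituting one projection-valued measure into the risk. The proof covers every dimension, number of parameters, and weight matrix, and it needs no invertibility assumption on the model. Two exactly solved examples show that the resulting lower and upper bounds are both sharp in every dimension.
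\end{abstract}

\begin{IEEEkeywords}
Bayesian quantum estimation, Gill-Massar bound, loss operator, qubit model.
\end{IEEEkeywords}

\section{Introduction}
In Bayesian quantum estimation one chooses a measurement and an estimator so as to minimize an error averaged over a prior. For the squared error and a fixed measurement, the best estimator is the posterior mean, also called the expected a posteriori (EAP) estimator. The difficulty lies in the choice of the measurement.

Personick solved this problem for one parameter \cite{personick}. For several parameters, his solution leads to the Bayesian symmetric logarithmic derivative (B-SLD) type bound \cite{rd}, which the Bayesian Nagaoka-Hayashi (B-NH) bound improves \cite{bnh}. Albarelli, Branford, and Rubio showed that the B-NH bound is attained for two parameters on a qubit \cite[App.~C]{abr}. Zhao, Yamagata, and Suzuki introduced the \textit{Bayesian Gill-Massar} (B-GM) \textit{bound}, which holds in every dimension, and proved that every qubit model attains it \cite[Thm.~6 and Cor.~8]{zys}.

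The proof in \cite{zys} follows the route of Gill and Massar in point estimation \cite{gm}. It first optimizes the estimator, which expresses the risk through an extended information matrix of the measurement. This matrix is normalized by a block QR decomposition, and its trace is bounded by Bessel's inequality. Randomized measurements are then shown to realize all admissible matrices for a qubit, and a semidefinite program is solved over these matrices. Short proofs of the trace inequality are known in point estimation \cite{yamagata11,zhu,yamagata26}, but that inequality is only one step of this route.

In this work we bound the loss of a single \textit{estimate}, before any measurement is chosen. The resulting operator inequality has a two-line proof, and the measurement enters afterwards only through positivity and completeness. No information matrix of a measurement appears, so there is nothing to normalize, to characterize, or to optimize over.

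The principle that an operator lying below all loss operators bounds the risk is due to Holevo \cite{holevo} and to Yuen, Kennedy, and Lax \cite{ykl}; see \cite[Sec.~2.3]{abr} for the squared error. The closest use of it that we know is Hayashi's solution of point estimation for qubits \cite{hayashi} (see Remark~\ref{rem:credit}, and \cite{yi} for a recent account of that duality). The attaining measurement is the one found in \cite{zys}, and our evaluation of its risk is Personick's one-parameter calculation. What we add is an explicit operator for the Bayesian problem in every dimension, together with its verification.

Section~II fixes the notation. Section~III contains the proof, which uses no result from the works above. Section~IV solves two examples, and Sec.~V closes with a discussion.

\section{Preliminaries}
\subsection{Problem Settings}
Let $\{S_\theta\mid\theta\in\Theta\subset\mathbb{R}^n\}$ be a measurable family of density matrices on $\mathbb{C}^d$. The prior is any probability distribution on $\Theta$ with finite second moments, and an overline denotes the prior average. We fix a real positive definite weight matrix $\sfW$ and write $|a|_\sfW^2:=a^\top\sfW a$.

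A decision $(\Pi,\hat\theta)$ consists of a positive-operator-valued measure (POVM), that is, matrices $\Pi_x\ge0$ with $\sum_x\Pi_x=I$, and estimates $\hat\theta(x)\in\mathbb{R}^n$. Its Bayes risk is
\begin{equation}\label{eq:risk}
\sfR[\Pi,\hat\theta]:=\sum_x\overline{|\hat\theta(x)-\theta|_\sfW^2\,\Tr{S_\theta\Pi_x}},
\end{equation}
and $\cMI$ denotes the infimum over all decisions. Always answering the prior mean $\tb$ has the risk
\begin{equation*}
\cO:=\overline{|\theta-\tb|_\sfW^2}
=\Tr{\sfW(\mathsf{M}-\tb\,\tb^\top)},\qquad
\mathsf{M}:=\overline{\theta\theta^\top}.
\end{equation*}

\subsection{Bayesian SLD Type Operators}
Put $\SB:=\overline{S_\theta}$ and $D_j:=\overline{\theta_jS_\theta}$. For Hermitian $A,B$, let
\begin{equation*}
\ip{A}{B}:=\tfrac12\Tr{\SB(AB+BA)},
\end{equation*}
and let $\nm{A}^2:=\Tr{\SB A^2}$. This real symmetric form is positive semidefinite, so it obeys the Cauchy-Schwarz inequality. Hermitian matrices $L_j$ and the B-SLD-type Fisher information matrix $\sfK$ are defined by
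\begin{equation}\label{eq:sld}
D_j=\tfrac12(\SB L_j+L_j\SB),\qquad \sfK_{jk}:=\ip{L_j}{L_k}.
\end{equation}
The $L_j$ exist even if $\SB$ is singular. Indeed, almost every $S_\theta$ vanishes on $\ker\SB$, hence so does $D_j$, and \eqref{eq:sld} can be solved entry by entry in an eigenbasis of $\SB$. Any solution may be used.

Since $\ip{L_j}{I}=\tb_j$, the centered operators $L_j-\tb_jI$ are orthogonal to $I$ and have the Gram matrix $\Kc:=\sfK-\tb\,\tb^\top$. We set
\begin{equation}\label{eq:lambda}
\lambda:=\big\|\sqrt{\Kc}\,\sfW\sqrt{\Kc}\big\|_\infty
=\big\|\sqrt{\sfW}\,\Kc\sqrt{\sfW}\big\|_\infty,
\end{equation}
where $\|\cdot\|_\infty$ is the largest eigenvalue. The two expressions agree because the matrices have the form $TT^\top$ and $T^\top T$. For $a\in\mathbb{R}^n$, the operator
\begin{equation*}
L(a):=\sum_j(\sfW a)_j\,(L_j-\tb_jI)
\end{equation*}
therefore satisfies
\begin{equation}\label{eq:La}
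\begin{split}
\ip{L(a)}{I}&=0,\\
\nm{L(a)}^2&=a^\top\sfW\Kc\sfW a\le\lambda|a|_\sfW^2 .
\end{split}
\end{equation}

\section{New Proof of the Bound}
\subsection{Loss Operator Inequality}
The loss operator of the estimate $\tb+a$ is
\begin{equation*}
Q(a):=\overline{|\tb+a-\theta|_\sfW^2\,S_\theta}.
\end{equation*}
With $a_x:=\hat\theta(x)-\tb$, the definitions give
\begin{equation}\label{eq:riskQ}
\sfR[\Pi,\hat\theta]=\sum_x\Tr{Q(a_x)\Pi_x},\qquad \Tr{Q(0)}=\cO.
\end{equation}
Expanding the square and using \eqref{eq:sld}, we have for every Hermitian $P$
\begin{equation}\label{eq:expand}
\begin{split}
&\Tr{(Q(a)-Q(0))P}\\
&\qquad=|a|_\sfW^2\Tr{\SB P}-2\ip{L(a)}{P}.
\end{split}
\end{equation}

\begin{lemma}[Loss operator inequality]\label{lem:main}
For every $a\in\mathbb{R}^n$,
\begin{equation*}
Q(a)\ge Q(0)-\lambda(I-\SB).
\end{equation*}
\end{lemma}

\begin{proof}
It suffices to test the inequality on a rank-one projector $P$. Put $p:=\Tr{\SB P}$, so that $\nm{P-pI}^2=p(1-p)$. By \eqref{eq:La}, the Cauchy-Schwarz inequality, and $2\sqrt{st}\le s+t$,
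\begin{align*}
2\ip{L(a)}{P}&=2\ip{L(a)}{P-pI}\\
&\le2\sqrt{\lambda|a|_\sfW^2\,p(1-p)}\le|a|_\sfW^2\,p+\lambda(1-p).
\end{align*}
Hence \eqref{eq:expand} is at least $-\lambda(1-p)=-\lambda\Tr{(I-\SB)P}$.
\end{proof}

\subsection{Bayesian Gill-Massar Bound}
\begin{theorem}[B-GM bound {\cite[Thm.~6]{zys}}]\label{thm:BGM}
For every model, prior, and weight matrix, $\cMI\ge\cBGM$, where
\begin{align*}
\cBGM:={}&\cO-(d-1)\lambda\\
={}&\Tr{\sfW(\mathsf{M}-\tb\,\tb^\top)}\\
&-(d-1)\Big\|\sqrt{\sfK-\tb\,\tb^\top}\,\sfW\sqrt{\sfK-\tb\,\tb^\top}\Big\|_\infty .
\end{align*}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:main} into \eqref{eq:riskQ}. Since $\Pi_x\ge0$ and $\sum_x\Pi_x=I$,
\begin{equation*}
\sfR[\Pi,\hat\theta]\ge\Tr{Q(0)-\lambda(I-\SB)}=\cO-(d-1)\lambda.\qedhere
\end{equation*}
\end{proof}

\subsection{Attainability}
Choose $u\in\mathbb{R}^n$ with $|u|_\sfW=1$ and $\Kc\sfW u=\lambda u$. In other words, $\sqrt{\sfW}u$ is a unit eigenvector for the largest eigenvalue of the second matrix in \eqref{eq:lambda}. Let $L(u)=\sum_x\ell_xP_x$ be the spectral decomposition, so that $\{P_x\}$ is a projection-valued measure (PVM).

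\begin{corollary}[Attainability, cf.\ {\cite[Cor.~8]{zys}}]\label{cor:qubit}
The PVM $\{P_x\}$ with the estimator $\hat\theta(x)=\tb+\ell_xu$ has the risk $\cO-\lambda$. Thus, in every dimension,
\begin{equation}\label{eq:sandwich}
\cO-(d-1)\lambda\le\cMI\le\cO-\lambda .
\end{equation}
For $d=2$ we have $\cMI=\cBGM$, this decision is optimal, and its estimator is the EAP estimator.
\end{corollary}

\begin{proof}
Here $a_x=\ell_xu$, and $\nm{L(u)}^2=\lambda$ by \eqref{eq:La}. Equations \eqref{eq:riskQ} and \eqref{eq:expand} give
\begin{align*}
\sfR-\cO&=\sum_x\Big(\ell_x^2\Tr{\SB P_x}-2\ell_x\ip{L(u)}{P_x}\Big)\\
&=\nm{L(u)}^2-2\nm{L(u)}^2=-\lambda .
\end{align*}
With Theorem~\ref{thm:BGM} this proves \eqref{eq:sandwich}, whose two ends coincide for $d=2$. Finally, the posterior mean is the unique minimizer of the posterior squared error. An optimal decision therefore uses it at every outcome of positive probability.
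\end{proof}

\begin{remark}
This is the PVM of \cite{zys}. There $\Kc$ is invertible, and the measured operator is $L_v=\sum_j(\Kc^{-1/2}v)_j(L_j-\tb_jI)$, where $v$ is a unit eigenvector of $\sqrt{\Kc}\,\sfW\sqrt{\Kc}$ for $\lambda$. The vector $u=\lambda^{-1/2}\sqrt{\Kc}\,v$ meets our two conditions, and $\sfW u=\sqrt\lambda\,\Kc^{-1/2}v$. Hence $L(u)=\sqrt\lambda\,L_v$.
\end{remark}

\begin{remark}\label{rem:credit}
Lemma~\ref{lem:main} has two antecedents. Its Cauchy-Schwarz step is the counterpart, for one direction and one projector, of the Bessel step in \cite{yamagata11,zys}. Also, Hayashi's dual variable in \cite[Sec.~6]{hayashi} is $-X\rho X$, with $X$ a normalized SLD at the state $\rho$, and for a qubit this equals $-(I-\rho)$. His verification uses a factorization that requires $X\rho X$ to be independent of $X$. Lemma~\ref{lem:main} needs no such condition.
\end{remark}

\section{Examples}
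The next two models are not needed for the proof. They show that each end of \eqref{eq:sandwich} is reached for every $d\ge2$. In both, $\sfW$ is the identity.

\subsection{Embedded Pauli Model}
Let $S_\theta=(I+\theta_1\sigma_1+\theta_2\sigma_2)/d$, where the Pauli matrices act on the first two coordinates and are extended by zero. Take a rotation-invariant prior on the unit disk, and put $m:=\overline{\theta_1^2}$. Then $\SB=I/d$, $L_j=m\sigma_j$, $\cO=2m$, and $\lambda=2m^2/d$. With $E$ the projector onto the first two coordinates,
\begin{equation*}
Q(a)-Q(0)=\frac{|a|^2I-2m(a_1\sigma_1+a_2\sigma_2)}{d}\ge-\frac{m^2}{d}E,
\end{equation*}
because $|a|^2\pm2m|a|\ge-m^2$. Using this in place of Lemma~\ref{lem:main} in the proof of Theorem~\ref{thm:BGM} gives $\cMI\ge\cO-\lambda$. The upper end of \eqref{eq:sandwich} is therefore exact.

The prior of \cite[Sec.~IV-A]{zys} has $m=5/12$, so $\cMI=5/6-25/(72d)$. This matches the values of the B-NH bound computed numerically there.

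\subsection{Diagonal Model}
Let $\theta$ be uniform on the standard basis of $\mathbb{R}^d$, and let $S_\theta=\mathrm{diag}(\theta)$. Then $L_j=|j\rangle\langle j|$ and $(\Kc)_{jk}=\delta_{jk}/d-1/d^2$. Hence $\lambda=1/d$, $\cO=1-1/d$, and $\cBGM=0$. Measuring in the standard basis reveals $\theta$, so $\cMI=0$ and the lower end of \eqref{eq:sandwich} is exact. In particular, the factor $d-1$ cannot be reduced.

\section{Discussion and Outlook}
We obtained the B-GM bound as the trace of the operator $Q(0)-\lambda(I-\SB)$. The dimension enters only through $\Tr{I-\SB}=d-1$. One PVM always lowers the prior risk by $\lambda$, no decision lowers it by more than $(d-1)\lambda$, and for a qubit these amounts agree.

The proof inverts neither $\SB$ nor $\Kc$. It thus applies directly to qubit models with more than three parameters, for which $\Kc$ is always singular. It also covers continuous outcomes: every POVM on $\mathbb{C}^d$ has a positive semidefinite density with respect to its trace measure, and the sum in \eqref{eq:riskQ} becomes an integral.

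The embedded Pauli model shows that for $d>2$ an operator adapted to the model can do better than $\lambda(I-\SB)$. Finding such operators for wider classes of models is a natural next step.

\end{document}
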